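# ESTIMATING A PARTIALLY LINEAR TREATMENT EFFECT AT THE DIMENSION OF THE SHARED CONFOUNDERS VIA UNLABELED COVARIATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang [2019] identifies confounders by intersecting the covariates relevant to the outcome with those relevant to the treatment. We ask whether the size of this intersection decides how accurately the treatment effect can be estimated. We study a partially linear model with a binary treatment, overlap, fixed dimensions and known covariate groups. The baseline outcome is $\alpha$-Hölder in $p$ covariates, the propensity score is $\beta$-Hölder in $q$ covariates, and $d_C$ covariates are shared. The covariate density is bounded above and below on the unit cube and is otherwise arbitrary. We observe $N=n^\kappa$ covariate vectors, $\kappa\ge1$, of which $n$ come with a treatment and an outcome. Put $a=\alpha/p$ and $b=\beta/q$. We prove that root-$n$ estimation is possible if

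$$\alpha+\beta>d_C/2\qquad\text{and}\qquad \max(a,b)+(2\kappa-1)\min(a,b)>1/2,$$

and impossible in the minimax sense if either inequality is strictly reversed. Thus, for given $p$ and $q$, the intersection does not affect the threshold when there are no unlabeled data. With enough unlabeled data, it is the only dimension that does. We also find the exact minimax exponent whenever $\kappa\ge 2/(1+2a+2b)$.

## 1 Introduction and Motivation

The variables that drive an outcome are rarely the same as those that drive a treatment. Wang [2019] proposes to select the two sets separately and then intersect them. This gives three groups: confounders $C$, which enter both equations, factors $H$, which enter only the outcome, and instruments $V$, which enter only the treatment. The partially linear model with these groups is

$$Y=\phi_0D+m(C,H)+U,\qquad P(D=1\mid C,H,V)=e(C,V).\tag{1}$$

Suppose that the selection has succeeded. What do we gain if the intersection $C$ turns out to be small?

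We cannot simply discard $H$ and $V$. They may be dependent given $C$, and adjustment for $C$ alone then has bias $E\,\mathrm{Cov}(m,e\mid C)/E\,\mathrm{Var}(D\mid C)$. If we keep them, the usual bound on the bias is the product of two approximation errors. That bound involves the dimensions of $(C,H)$ and $(C,V)$, but not the size of their overlap.

We show that the answer depends on how many *unlabeled* covariate vectors are available. These are records with neither a treatment nor an outcome, such as a census taken before a program began. Under the Hölder, overlap and bounded density assumptions of Section 3, and apart from equality cases, we find the following.

- **1** With no unlabeled records, root-$n$ estimation is possible exactly when $a+b>1/2$. Even an empty intersection does not help.
- **2** With a known covariate distribution, it is possible exactly when $\alpha+\beta>d_C/2$, whatever the fixed dimensions of $H$ and $V$.
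- **3** If the first condition fails and the second holds, the critical number of covariate vectors is $n^{\kappa^*}$, where

$$\kappa^*=1+\frac{1/2-a-b}{2\min(a,b)}.\tag{2}$$

The reason is that, under a bounded density, functions of $(C,H)$ and functions of $(C,V)$ can be strongly correlated in only a limited number of directions. That number is governed by $C$. The directions can be arbitrarily rough, so they have to be learned, but learning them requires only covariates. Formula (2) is the point at which the relevant directions become detectable.

## 2 Related Work

The partially linear model goes back to Robinson [1988]. Belloni et al. [2014] and Chernozhukov et al. [2018] treat it with selected or machine-learned nuisance functions, and Hu and Simchi-Levi [2026] study its structure-agnostic minimax risk. Hahn [2004] and Rotnitzky and Smucler [2020] describe how instruments and outcome predictors change the asymptotic variance. Our question concerns the rate.

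The sharpest smoothness results take both nuisance functions to depend on the same $d$ covariates. Donald and Newey [1994] obtain the root-$n$ rate when $\alpha+\beta>d/2$. For the closely related expected conditional covariance, Robins et al. [2008, 2009] show that this threshold is sharp. Newey and Robins [2018] reach it by double cross-fitting. McClean et al. [2024] extend that method, and attain $n^{-2(\alpha+\beta)/(2(\alpha+\beta)+d)}$ below the threshold when the covariate density is known. In that setting, knowing the density does not move the root-$n$ threshold. In sparse linear regression, knowing the design does relax the conditions for inference [Javanmard and Montanari, 2018].

Fitting each nuisance function on its own covariates, the arguments of Newey and Robins and of McClean et al. lead to the sufficient condition $a+b>1/2$. We regard this condition as known. Our contribution is to go beyond it with unlabeled covariates, to replace $d$ by $d_C$ in the known-design rate, and to prove matching lower bounds that depend on $N$.

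We borrow several ideas. The estimator starts from double cross-fitting. Its expansion across resolutions is a paraproduct decomposition, in the spirit of the truncated estimators of Robins et al. [2008]. Feldman et al. [2015] and Florescu and Perkins [2016] show that a bipartite block model with $k$ and $l$ vertices becomes detectable at about $\sqrt{kl}$ edges. The former also multiply independent copies of a matrix, as we do. Our lower bounds compare two mixtures, following Robins et al. [2009], and the second bound of Result 3 is an adaptation of theirs. Our use of Chebyshev extrapolation is related to the moment matching of Wu and Yang [2019].

Section 3 gives the framework and Section 4 constructs the estimator. Section 5 gives the lower bounds and the main result. Section 6 treats heterogeneous effects and examples. All proofs are in the appendices.

## 3 Partially Linear Regression with Three Groups of Covariates

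Let $X=(C,H,V)\in[0,1]^{d_C+d_H+d_V}$ and $D\in\{0,1\}$. The groups are known. Put $p=d_C+d_H$ and $q=d_C+d_V$, and assume $p,q\ge1$. Fix $\alpha,\beta>0$ and $M\ge4$. The model $\mathcal P$ consists of the laws that satisfy (1) and the following assumptions.

- **1** $X$ has a density $f$ with $1/M\le f\le M$.
- **2** The $\alpha$-Hölder norm of $m$ and the $\beta$-Hölder norm of $e$ are at most $M$.
- **3** $1/M\le e\le1-1/M$ and $|\phi_0|\le M$.
- **4** $E(U\mid D,X)=0$ and $E(U^2\mid D,X)\le M$.

The $\alpha$-Hölder norm bounds the function, its derivatives up to order $\lceil\alpha\rceil-1$, and the Hölder constants of the highest of these derivatives with exponent $\alpha-\lceil\alpha\rceil+1$.

We observe independent $X_1,\dots,X_N$, together with $(D_i,Y_i)$ for $i\le n$. Throughout, $N=\lceil n^\kappa\rceil$ for a fixed $\kappa\ge1$, and $n$ is large. The minimax risk is

$$R(n,N)=\inf_{\hat\phi}\sup_{\mathcal P}E\min\{|\hat\phi-\phi_0|,1\}.$$

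We use the notation

$$a=\frac\alpha p,\quad b=\frac\beta q,\quad s=\frac{\alpha+\beta}{d_C},\quad \theta=\min(a,b),\quad \Delta=|a-b|,\quad \Lambda=\log N.$$

Note that $s\ge a+b=\Delta+2\theta$. If $d_C=0$, we set $s=\infty$ and $2s/(1+2s)=1$.

We write $\langle g,h\rangle=E[g(X)h(X)]$. The corresponding norm $\|g\|$ is equivalent to the Lebesgue $L_2$ norm. For matrices, $\|\cdot\|$ is the operator norm. Constants hidden in $\lesssim$ and $\asymp$ depend only on the fixed parameters.

## 4 Estimation via Spectral Correction

### 4.1 Fits at Many Resolutions

After discarding a bounded number of records, split the data into three batches $J_1,J_2,J_3$ of equal size. Each batch $J_r$ contains one third $I_r$ of the labeled records. We write $P_I$ for the average over $I$.

At level $t$, divide the $(C,H)$ space into cubes of side $2^{-\lfloor t/p\rfloor}$, called *outcome cells*. Divide the $(C,V)$ space into cubes of side $2^{-\lfloor t/q\rfloor}$, called *treatment cells*. There are $\asymp2^t$ cells of each kind.

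Let $\mathcal A_t$ and $\mathcal B_t$ be the corresponding nested spaces of piecewise polynomials, of a fixed degree at least $\max(\alpha,\beta)$. Choose Lebesgue-orthonormal bases $z_t(x)$ and $z'_t(x)$ whose elements are each supported on one cell. Then $|z_t(x)|^2+|z_t'(x)|^2\lesssim2^t$. We fit at the levels from

$$t_0=\lfloor\tfrac12\log_2n\rfloor\qquad\text{to}\qquad t_1=\lfloor\log_2(N/\Lambda^2)\rfloor.$$

For a response $Z$, meaning a function of one labeled record, define

$$\begin{aligned}\hat m_t&=z_t^T\hat G_t^{-1}P_{I_1}[z_tZ],&\hat G_t&=P_{J_1}[z_tz_t^T],\\ \hat e_t&=z_t'^T\hat G_t'^{-1}P_{I_2}[z_t'D],&\hat G'_t&=P_{J_2}[z'_tz_t'^T].\end{aligned}\tag{3}$$

A pseudoinverse is used if necessary. These fits may have far more than $n$ coefficients, so we will use only a few directions of the fine ones.

### 4.2 Learning the Directions of Dependence

Fix a tuning parameter $K\in[\sqrt n,N]$. For $t_0\le t\le t_1$ and $t\le j\le2t_1-t$, put

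$$\hat\Gamma_r=P_{J_r}[z_tz_j'^T],\qquad \hat S=\tfrac12\big(\hat\Gamma_1\hat\Gamma_2^T+\hat\Gamma_2\hat\Gamma_1^T\big),$$

$$\omega_{tj}=2^{d_C\min(\lfloor t/p\rfloor,\lfloor j/q\rfloor)},\qquad \lambda_{tj}=\frac{\Lambda^22^{(t+j)/2}}{N}+\frac{\omega_{tj}}K.$$

Let $\mathcal U_{tj}\subset\mathcal A_t$ be spanned by the functions whose coefficient vectors are eigenvectors of $\hat S$ with eigenvalue above $2\lambda_{tj}$. Define $\mathcal U'_{tj}\subset\mathcal B_t$ in the same way, exchanging the outcome and treatment sides.

Let $\mathcal G$ be the $\sigma$-field generated by the unordered set of covariates in $J_1$ and the unordered set in $J_2$. It does not reveal which records are labeled.

**Result 1.** *For every law in $\mathcal P$, there is an event $\mathcal E\in\mathcal G$ of probability $1-O(N^{-2})$ on which the following hold for all these $t$ and $j$, and also with the two sides exchanged.*

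- **1** *The eigenvalues of $\hat G_t$ lie in $[1/(2M),2M]$.*
- **2** $\dim\mathcal U_{tj}\lesssim K$.
- **3** *If $g\in\mathcal A_t$ is Lebesgue-orthogonal to $\mathcal U_{tj}$ and $h\in\mathcal B_j$, then $|\langle g,h\rangle|\lesssim\sqrt{\lambda_{tj}}\,\|g\|\,\|h\|$.*

The number $2^j$ may be much larger than $N$. Thus the directions on the coarser side can be learned even when almost all cells on the finer side are empty.

### 4.3 The Estimator and Its Asymptotic Properties

If $2^t\le K$, let $\Pi_t$ be the identity on $\mathcal A_t$. Otherwise, let it be the Lebesgue-orthogonal projection onto $\sum_j\mathcal U_{tj}$. Define $\Pi'_t$ on $\mathcal B_t$ likewise. On $\mathcal E$, both have rank $\lesssim K\Lambda$. Put

$$g_t=\Pi_t(\hat m_t-\hat m_{t-1}),\qquad g'_t=\Pi'_t(\hat e_t-\hat e_{t-1}),$$

$$\Psi(Z)=P_{I_3}\big[(Z-\hat m_{t_0})(D-\hat e_{t_0})\big]-\sum_{t=t_0+1}^{t_1}\Big\{P_{I_3}[g_tD+g'_tZ]-P_{J_3}[g_t\hat e_{t-1}+g'_t\hat m_t]\Big\}.\tag{4}$$

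The first term is the double cross-fit statistic, and the sum corrects its bias. The map $\Psi$ is linear in $Z$. Let $\bar\Psi$ be its average over the three cyclic rotations of the batches. Our estimator is

$$\hat\phi=\bar\Psi(Y)/\bar\Psi(D),\tag{5}$$

with $\hat\phi=0$ if the denominator vanishes.

Set $s_*=s$ if $s\le1/2$, and $s_*=\frac12+(a+b)(1-\frac1{2s})$ otherwise.

**Result 2.** *There are constants $\eta,c_1>0$ such that the following hold on $\mathcal E$, uniformly over $\mathcal P$ and $K\in[\sqrt n,N]$.*

- **1** *$\Psi(Y-\phi_0D)=P_{I_3}[U(D-e)]+\mathrm{Rem}$, where*

$$E(\mathrm{Rem}^2\mid\mathcal G)^{1/2}\lesssim r_K:=n^{-1/2-\eta}+\Lambda^{3/2}\frac{\sqrt K}n+\Lambda^{c_1}\big(K^{-s_*}+K^{-\Delta}N^{-2\theta}\big).$$

- **2** *If $E(Z^2\mid X)\lesssim1$, then*

$$\big|E(\Psi(Z)\mid\mathcal G)-E[Z(D-e)]\big|\lesssim n^{-b/2},\qquad \mathrm{Var}(\Psi(Z)\mid\mathcal G)\lesssim\frac{\Lambda^2}n+\frac{\Lambda^3K}{n^2}.$$

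## 5 The Threshold and the Minimax Rate

### 5.1 Lower Bounds via Hidden Dependence

The two bias terms in Result 2 correspond to two obstructions.

**Result 3.** *Fix $\varepsilon>0$. For all large $n$ and all $K\in[n,N]$,*

$$R(n,N)\ge n^{-\varepsilon}\min\Big\{\frac{\sqrt K}n,\ K^{-\Delta}N^{-2\theta}\Big\}.\tag{6}$$

*If $d_C\ge1$, then even when $X$ is known to be uniform,*

$$R(n,N)\ge n^{-\varepsilon}\min\Big\{\frac{\sqrt K}n,\ K^{-s}\Big\}.\tag{7}$$

For (6), we attach hidden phases to slightly more than $K$ boxes on one side and $N^2/K$ boxes on the other. The covariate density favors pairs of boxes with similar phases, and $m$ and $e$ depend on these phases. This creates confounding that the covariate sample is too sparse to reveal. The main difficulty is to make the confounding imitate an exactly constant effect, whatever the nearby unlabeled records are. A Chebyshev identity achieves this.

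### 5.2 The Main Result

**Result 4.** *Consider the model $\mathcal P$ with $N=\lceil n^\kappa\rceil$ and $\kappa\ge1$.*

- **1** *Suppose that*

$$\alpha+\beta>d_C/2\qquad\text{and}\qquad\max(a,b)+(2\kappa-1)\min(a,b)>1/2.\tag{8}$$

  *Then $R(n,N)\asymp n^{-1/2}$. The estimator (5) with $K=n/\log^4n$ attains this rate, and under every law in $\mathcal P$,*

$$\sqrt n(\hat\phi-\phi_0)\to_d\mathcal N\left(0,\frac{E[U^2(D-e)^2]}{(E[e(1-e)])^2}\right).$$

- **2** *If either inequality in (8) is strictly reversed, then $R(n,N)\ge n^{-1/2+\eta'}$ for some $\eta'>0$ and all large $n$.*

- **3** *If $\kappa\ge2/(1+2a+2b)$, then $R(n,N)=n^{-\gamma+o(1)}$, where*

$$\gamma=\min\left\{\frac12,\ \frac{2(\alpha+\beta)}{2(\alpha+\beta)+d_C},\ \frac{2|a-b|+2\kappa\min(a,b)}{1+2|a-b|}\right\}.\tag{9}$$

- **4** *If the estimator is given $f$, the minimax exponent is the minimum of the first two terms in (9).*

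The variance in part 1 is that of the oracle that knows $m$ and $e$ and solves $\sum_{i\le n}(Y_i-\phi D_i-m(X_i))(D_i-e(X_i))=0$. The tuning in part 1 requires only an upper bound on $\alpha$ and $\beta$.

## 6 Heterogeneous Effects and Examples

### 6.1 Effects That Vary with the Covariates

In Wang [2019], the factors $H$ may change the treatment effect. Our results cover this when the change has a known finite-dimensional form.

**Proposition 1.** *Let $w$ be a fixed, known vector of linearly independent $\alpha$-Hölder functions of $(C,H)$, with first component $1$. Replace $\phi_0D$ in (1) by $Dw^T\phi_0$. Then Result 4 holds for the vector $\phi_0$. The estimator solves $\bar\Psi(w(Y-Dw^T\phi))=0$, componentwise. Its limiting covariance in part 1 is*

$$\Omega^{-1}E[ww^TU^2(D-e)^2]\,\Omega^{-1},\qquad \Omega=E[ww^Te(1-e)].$$

Wang also takes the baseline to be additive in $H$ and $C$. Our upper bounds and (7) apply to that submodel. The bound (6) applies to it when $d_C=0$ or $d_H=0$. We do not claim that (8) is necessary under additivity in the other cases.

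### 6.2 Lipschitz Examples

Table 1 evaluates Result 4 for $\alpha=\beta=1$.

| $(d_C,d_H,d_V)$ | $a$ | $b$ | Covariate vectors needed for the root-$n$ rate |
|---|---|---|---|
| $(1,2,2)$ | $1/3$ | $1/3$ | the labeled sample suffices |
| $(3,1,5)$ | $1/4$ | $1/8$ | threshold at $n^{3/2}$ |
| $(3,5,5)$ | $1/8$ | $1/8$ | threshold at $n^2$ |
| $(0,8,8)$ | $1/8$ | $1/8$ | threshold at $n^2$ |
| $(5,0,0)$ | $1/5$ | $1/5$ | no number suffices |

Table 1: Critical Numbers of Covariate Vectors

Unlabeled records can overcome sixteen relevant variables when none is shared, but they cannot overcome five shared ones. In the second row, one might expect to approximate both functions with $N$ cells and solve $N^{-(a+b)}=n^{-1/2}$. This gives $N=n^{4/3}$, which is provably too small.

## 7 Conclusions

In the Hölder partially linear model with known groups, a small intersection lowers the root-$n$ threshold only when the dependence among the covariates can be learned. We have found the exact exponent of the number of covariate vectors required, and the minimax exponent for $\kappa\ge2/(1+2a+2b)$.

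For $1\le\kappa<2/(1+2a+2b)$, we have proved that the root-$n$ rate is impossible, but we have not determined the exponent. On the boundary of (8), we obtain $n^{-1/2+o(1)}$ and do not decide whether the subpolynomial factor is needed. We have not treated unknown groups or fully nonparametric effect heterogeneity.

## Appendix 1: Proof for Result 1

We use the matrix Bernstein inequality [Tropp, 2012, Theorem 1.6]. Let $W_i$ be independent centered $d_1\times d_2$ matrices with $\|W_i\|\le B$. Suppose that $\|\sum EW_iW_i^T\|$ and $\|\sum EW_i^TW_i\|$ are at most $v$. Then

$$P\Big(\Big\|\sum W_i\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{v+Bx/3}\Big).$$

Our dimensions are $O(N^2)$, so $\|\sum W_i\|\lesssim\sqrt{v\Lambda}+B\Lambda$ with probability $1-N^{-3}$. Each random bound below fails with probability $O(N^{-3})$. There are $O(\Lambda^2)$ of them, and $\mathcal E$ is the event that all hold.

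Fix $t$ and $j$. Write $k=2^t$, $l=2^j$, $\omega=\omega_{tj}$, $\lambda=\lambda_{tj}$ and $\chi=\Lambda\sqrt{kl}/N$. Then

$$k\le l,\qquad k\Lambda/N\le\chi\le1/\Lambda,\qquad\chi\le\lambda/\Lambda.$$

The eigenvalues of $Ez_tz_t^T$ lie in $[1/M,M]$. Bernstein's inequality with $B,v\lesssim k/N$ gives $\|\hat G_t-Ez_tz_t^T\|\lesssim\Lambda^{-1/2}$. This proves part 1.

**Step 1: The population matrix.** Write $z=z_t$, $z'=z'_j$, $\Gamma=Ezz'^T$ and $S=\Gamma\Gamma^T$. The two grids induce nested partitions of the $C$ space. The coarser one has $\omega$ cubes, which we call *blocks*. There is one block if $d_C=0$.

Each block contains $\asymp k/\omega$ outcome cells and $\asymp l/\omega$ treatment cells. Viewed as subsets of the full cube, an outcome cell and a treatment cell intersect in volume $\asymp\omega/(kl)$ if they lie in the same block. Otherwise they are disjoint.

Hence $\Gamma$ and $\hat\Gamma_r$ are block diagonal, and the entries of $\Gamma$ are $O(\omega/\sqrt{kl})$. Each column of $\Gamma$ has squared norm $O(\omega/l)$. Since $z'(x)$ has a bounded number of nonzero entries,

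$$\operatorname{tr}S\lesssim\omega,\qquad\sup_x|\Gamma z'(x)|\lesssim\sqrt\omega\le\sqrt k.\tag{10}$$

**Step 2: A bound for fixed multipliers.** Let $F_r=\hat\Gamma_r-\Gamma$. We claim that, for a fixed block diagonal matrix $A$ of the same shape as $\Gamma$,

$$\|AF_r^T\|\lesssim\|A\|\sqrt{\frac{k\Lambda}N}+\frac{\sqrt k\,\Lambda}N\sup_x|Az'(x)|.\tag{11}$$

Apply Bernstein's inequality to the centered average of $Az'(X_i)z(X_i)^T$. One second moment satisfies

$$\big\|E[|z|^2Az'z'^TA^T]\big\|\lesssim k\|A\|^2.$$

The other, $E[|Az'|^2zz^T]$, is block diagonal over the outcome cells $Q$. Let $A_Q$ be the diagonal block of $A$ for the block containing $Q$. The part belonging to $Q$ has norm at most a constant times

$$k\int_Q|Az'|^2\lesssim k\cdot\frac\omega{kl}\cdot l\,\|A_Q\|_F^2\lesssim k\|A\|^2,$$

because $A_Q$ has $O(k/\omega)$ rows. This proves (11).

**Step 3: The product of the errors.** Bernstein's inequality with $B\lesssim\sqrt{kl}/N$ and $v\lesssim l/N$ gives $\|F_1\|\lesssim\sqrt{l\Lambda/N}$. By its scalar version and a union bound, every treatment cell contains $O(N/l+\Lambda)$ points of $J_1$. Together with (10), this gives

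$$\sup_x|F_1z'(x)|\lesssim\sqrt k\,(1+l\Lambda/N).$$

Condition on $J_1$ and use (11) with $A=F_1$ and $r=2$. We obtain

$$\|F_1F_2^T\|\lesssim\chi+k\Lambda/N+\chi^2\lesssim\lambda/\Lambda.$$

**Step 4: Relative error.** Let $S_\lambda=S+\lambda I$. The matrix $A=S_\lambda^{-1/2}\Gamma$ is block diagonal and has norm at most $1$, so $|Az'(x)|\lesssim\sqrt l$. By (11),

$$\|AF_r^T\|\lesssim\sqrt\chi+\chi\lesssim\sqrt{\lambda/\Lambda}.$$

Since $\hat\Gamma_1\hat\Gamma_2^T-S=\Gamma F_2^T+F_1\Gamma^T+F_1F_2^T$, it follows that

$$\|S_\lambda^{-1/2}(\hat S-S)S_\lambda^{-1/2}\|\lesssim\Lambda^{-1/2}.$$

For large $n$ the left side is at most $1/2$, and therefore

$$\tfrac12(S-\lambda I)\preceq\hat S\preceq\tfrac12(3S+\lambda I).$$

For a unit coefficient vector $y$ in $\mathcal U_{tj}$, the right inequality gives $y^TSy>\lambda$. Hence $\dim\mathcal U_{tj}\le\operatorname{tr}S/\lambda\lesssim K$. For a unit vector orthogonal to $\mathcal U_{tj}$, the left inequality gives $|\Gamma^Ty|^2\le5\lambda$. These are parts 2 and 3. The proof with the sides exchanged is identical. ∎

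## Appendix 2: Proof for Result 2

We work on $\mathcal E$. Expectations and variances of statistics are conditional on $\mathcal G$, and a bar denotes a conditional mean. The fits from $J_1$ and $J_2$ are conditionally independent, and the projections are fixed. Write $\mu=E(Z\mid X)$.

**Step 1: Means and noise of the fits.** Given $\mathcal G$, the labeled covariates form a simple random sample from their batch. Thus $\bar m_t$ is the least squares fit of the noiseless function $\mu$ on all of $J_1$.

By Result 1, each cell contains a fraction $O(2^{-t})$ of the batch. The coefficients of $\bar m_t$ on one cell therefore have norm $O(2^{-t/2}\|\mu\|_\infty)$, and $\|\bar m_t\|_\infty\lesssim\|\mu\|_\infty$. The fit reproduces piecewise polynomials. Comparison with cellwise Taylor polynomials gives

$$\|\bar e_t-e\|_\infty\lesssim2^{-tb},\qquad\text{and}\qquad\|\bar m_t-m\|_\infty\lesssim2^{-ta}\ \text{ if }Z=m+U.\tag{12}$$

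Sampling without replacement does not increase the variance of an average. Hence, for a fixed vector $y$,

$$\mathrm{Var}\big(y^T\hat G_t^{-1}P_{I_1}[z_tZ]\big)\lesssim\frac1nP_{J_1}\big[(y^T\hat G_t^{-1}z_t)^2\big]\lesssim\frac{|y|^2}n.$$

So the coefficient covariance of each fit is $\preceq O(1/n)I$. Consequently, for every fixed function $h$,

$$\mathrm{Var}\langle\hat m_t,h\rangle+\mathrm{Var}\langle g_t,h\rangle\lesssim\frac{\|h\|^2}n,\qquad \mathrm{Var}\,\hat m_t(x)\lesssim\frac{2^t}n,\qquad E\|g_t-\bar g_t\|^2\lesssim\frac{K\Lambda}n.\tag{13}$$

The last bound follows by summing variances over an orthonormal basis of the range of $\Pi_t$. The same bounds hold for $\hat e_t$ and $g'_t$.

**Step 2: Variance.** Consider $B_t=P_{I_3}[g_tD]-P_{J_3}[g_t\hat e_{t-1}]$. Given the first two batches, its mean is $\langle g_t,e-\hat e_{t-1}\rangle$. Its variance given those batches is at most a constant times

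$$\|g_t\|^2/n+\|g_t\hat e_{t-1}\|^2/N.$$

By conditional independence and (13), $E\|g_t\hat e_{t-1}\|^2\lesssim(1+2^t/n)E\|g_t\|^2$. Since $2^t\le N$ and $n\le N$, the displayed quantity has expectation $O(E\|g_t\|^2/n)$.

Next, write

$$\langle g_t,e-\hat e_{t-1}\rangle=\langle g_t,e-\bar e_{t-1}\rangle-\langle g_t,\hat e_{t-1}-\bar e_{t-1}\rangle.$$

Apply (13) to both terms, conditioning on $g_t$ in the second. Altogether,

$$\mathrm{Var}\,B_t\lesssim\frac1n\Big(\|\bar g_t\|^2+\|e-\bar e_{t-1}\|^2+\frac{K\Lambda}n\Big).\tag{14}$$

The other half of the $t$th correction satisfies the same bound with $\bar g'_t$ and $\mu-\bar m_t$.

Now take $Z=Y-\phi_0D=m+U$. By (12), the squared norms in (14) are $O(n^{-\theta})$. After subtracting $P_{I_3}[U(D-e)]$, the first term of (4) becomes

$$P_{I_3}\big[U(e-\hat e_{t_0})+(m-\hat m_{t_0})(D-e)+(m-\hat m_{t_0})(e-\hat e_{t_0})\big].$$

Both fits have pointwise mean squared error $O(n^{-\theta}+n^{-1/2})$. The same conditioning shows that this average has variance $O((n^{-\theta}+n^{-1/2})/n)$. Adding $O(\Lambda)$ standard deviations and using $K\ge\sqrt n$, we get

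$$(\mathrm{Var}\,\mathrm{Rem})^{1/2}\lesssim\Lambda n^{-1/2-\theta/2}+\Lambda^{3/2}\sqrt K/n.\tag{15}$$

**Step 3: Bias.** We have the identity

$$\langle m-\bar m_{t-1},e-\bar e_{t-1}\rangle-\langle m-\bar m_t,e-\bar e_t\rangle=\langle\bar m_t-\bar m_{t-1},e-\bar e_{t-1}\rangle+\langle m-\bar m_t,\bar e_t-\bar e_{t-1}\rangle.$$

Summing over $t$ and taking means in (4) gives

$$\begin{aligned}E\,\mathrm{Rem}={}&\langle m-\bar m_{t_1},e-\bar e_{t_1}\rangle+\sum_t\big\langle(I-\Pi_t)(\bar m_t-\bar m_{t-1}),\,e-\bar e_{t-1}\big\rangle\\&+\sum_t\big\langle m-\bar m_t,\,(I-\Pi'_t)(\bar e_t-\bar e_{t-1})\big\rangle.\end{aligned}\tag{16}$$

The first term is $O(2^{-t_1(a+b)})$. Since $K\le N$, this is $O(\Lambda^{2(a+b)}K^{-\Delta}N^{-2\theta})$. In the sums, only levels with $k=2^t>K$ contribute. We treat the first sum, as the second is symmetric.

Successive Taylor approximations and (12) give

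$$e-\bar e_{t-1}=\sum_{j\ge t}h_j,\qquad h_j\in\mathcal B_j,\qquad\|h_j\|_\infty\lesssim2^{-jb}.$$

Put $l=2^j$ and $\pi=k^{-a}l^{-b}$. By Cauchy–Schwarz, the contribution of $(t,j)$ is $O(\pi)$. Since $l\ge k>K$,

$$\pi\le K^{-\Delta}(kl)^{-\theta}\le K^{-(a+b)}.\tag{17}$$

For each $t$, the terms with $j>2t_1-t$ therefore sum to $O(\Lambda^{4\theta}K^{-\Delta}N^{-2\theta})$.

There remain $O(\Lambda^2)$ pairs. By Result 1, each contributes at most a constant times

$$\pi\min\{1,\sqrt{\lambda_{tj}}\}\le\pi\Lambda\frac{(kl)^{1/4}}{\sqrt N}+\pi\min\Big\{1,\sqrt{\omega_{tj}/K}\Big\}.\tag{18}$$

If $\theta\le1/4$, the first term is at most $\Lambda K^{-\Delta}N^{-2\theta}$, by (17) and $kl\le N^2$. If $\theta>1/4$, it is at most $\Lambda n^{-1/2-(\theta-1/4)}$, because $kl\ge K^2\ge n$.

For the second term, note that $\omega_{tj}\le\min(k^{d_C/p},l^{d_C/q})$. This implies $\omega_{tj}\le\pi^{-1/s}$, also when $d_C=0$.

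- If $s\le1/2$, the second term is at most $\pi(\omega_{tj}/K)^s\le K^{-s}$.
- If $s>1/2$, it is at most $\pi^{1-1/(2s)}K^{-1/2}\le K^{-s_*}$, by (17).

These bounds and (15) prove part 1.

**Step 4: A general response.** The first term of (4) has mean

$$E[Z(D-e)]+\langle\mu-\bar m_{t_0},e-\bar e_{t_0}\rangle.$$

The $t$th correction has mean $\langle\bar g_t,e-\bar e_{t-1}\rangle+\langle\bar g'_t,\mu-\bar m_t\rangle$. This is $O(2^{-tb})$, because $\mu$ and $\bar m_t$ are bounded. Summation gives the bias bound in part 2.

The first term has variance $O(1/n)$, and all the norms in (14) are $O(1)$. This gives the variance bound. ∎

## Appendix 3: Proof for Result 3

Fix $\varepsilon>0$ and put $L=\lceil2/\varepsilon\rceil$. Constants may depend on $\varepsilon$, and all estimates are uniform in $K$. We prove the bounds with a loss of $n^{-O(\varepsilon)}$, which suffices because $\varepsilon$ is arbitrary. Write $\mathbf X=(X_1,\dots,X_N)$.

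**Step 1: A testing argument.** Consider a prior on triples $(f,u,v)$. Here $1/2\le f\le2$ is the covariate density, and $u(C,H)$ and $v(C,V)$ are bounded by a constant. Suppose that $\mathbf X$ determines a partition of the labeled indices into groups with three properties.

- **(a)** Given $\mathbf X$, the values $(u(X_i),v(X_i))$ have mean zero and are independent across groups.
- **(b)** With probability tending to one, every group has at most $L$ members, and $E[u(X_i)v(X_i)\mid\mathbf X]=1$ for all $i\le n$.
- **(c)** The expected number of groups with at least two members is $o(n^2/K)$.

Let $\delta,\delta'\to0$ be positive. Suppose that $\delta u$ and $\delta'v$ have $\alpha$- and $\beta$-Hölder norms at most $1$, respectively, and that $\delta\delta'\le\sqrt K/n$. We claim that

$$R(n,N)\gtrsim\delta\delta'.\tag{19}$$

Put $\tilde D=2D-1$, take $Y\in\{-1,1\}$, and set

$$E(\tilde D\mid X)=\delta'v,\qquad E(Y\mid D,X)=\delta u-\delta\delta'\tilde D.$$

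For large $n$ this law is in $\mathcal P$, with $\phi_0=-2\delta\delta'$, $m=\delta u+\delta\delta'$ and $e=(1+\delta'v)/2$. Let $P_1$ be the law of the data, mixed over the prior. Define $P_0$ in the same way, with the smaller of $\delta,\delta'$ replaced by zero. Under $P_0$ we have $\phi_0=0$. The law of $\mathbf X$ is the same under both.

Given $X,u,v$, the probability of $(\tilde D,Y)$ is

$$\tfrac14\big[1+\tilde D\delta'v+Y(\delta u-\delta\delta'^2v)+\tilde DY\delta\delta'(uv-1)\big].\tag{20}$$

Condition on an $\mathbf X$ in the event (b). By (a), the responses in different groups are independent. For a group with one member, (20) averages to $1/4$ under both $P_0$ and $P_1$.

For a larger group, each response probability is a polynomial in $(\delta,\delta')$ with bounded degree and coefficients. Its constant term is at least $4^{-L}$, and its linear terms vanish by (a). Setting the smaller parameter to zero therefore changes it by $O(\delta\delta')$. The squared Hellinger distance for that group is $O((\delta\delta')^2)$.

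Squared Hellinger distance is subadditive over products and bounds the squared total variation. By (b), (c) and Jensen's inequality,

$$\mathrm{TV}(P_0,P_1)\le o(1)+\delta\delta'\cdot o(n/\sqrt K)=o(1).$$

The two values of $\phi_0$ differ by $2\delta\delta'$. Any estimator thus has error at least $\delta\delta'$ with probability at least $1/2-o(1)$ under one of the two mixtures. This proves (19).

**Step 2: The prior for (6).** Suppose first that $a\ge b$. Set

$$k_1=n^\varepsilon K,\qquad k_2=n^\varepsilon N^2/K.$$

Choose a smooth $\zeta\ge0$, supported in $(-1,1)$, whose integer translates sum to one. Let $x'$ denote the $(C,H)$ coordinates of $x$. For $i\in\mathbb Z^p$, put

$$\zeta_i(x)=\prod_{r=1}^p\zeta(k_1^{1/p}x'_r-i_r).$$

This function is supported in the *outcome box* $\{x:k_1^{1/p}x'-i\in[-1,1)^p\}$. For each $\sigma\in\{0,1\}^p$, the boxes with $i\equiv\sigma\pmod2$ tile the space. Let $i(\sigma,x)$ index the one containing $x$. Then $\sum_\sigma\zeta_{i(\sigma,x)}(x)=1$.

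Define $\zeta'_j$, *treatment boxes* and $j(\tau,x)$ for $\tau\in\{0,1\}^q$ in the same way, using $(C,V)$ and $k_2$.

Call each pair $(\sigma,\tau)$ a *layer*. In each layer, attach a phase $\xi_i^{\sigma\tau}\in\mathbb R/2\pi\mathbb Z$ to every outcome box with $i\equiv\sigma$ that meets the cube. Likewise attach a phase $\psi_j^{\sigma\tau}$ to every such treatment box with $j\equiv\tau$. Write $\xi^{\sigma\tau}(x)$ and $\psi^{\sigma\tau}(x)$ for the phases of the boxes containing $x$. Define

$$W(x)=\prod_{\sigma,\tau}\Big(1+\rho\cos\big(\xi^{\sigma\tau}(x)-\psi^{\sigma\tau}(x)\big)\Big),\qquad f=\frac W{\int W}.$$

The constant $\rho>0$ is small enough that $2^{-1/2}\le W\le2^{1/2}$. Hence $1/2\le f\le2$.

Let $T_r$ be the Chebyshev polynomials, so that $T_r(\cos y)=\cos ry$. Put

$$A(\xi)=-2\sum_{r=1}^LT_r(-1/\rho)\cos r\xi,\qquad B(\psi)=2\sum_{r=1}^L\cos r\psi,$$

$$u(x)=\sum_{\sigma,\tau}\zeta_{i(\sigma,x)}(x)\,A(\xi^{\sigma\tau}(x)),\qquad v(x)=\sum_{\sigma,\tau}\zeta'_{j(\tau,x)}(x)\,B(\psi^{\sigma\tau}(x)).$$

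These are sums of smooth bumps with bounded coefficients and bounded overlap. The function $u$ depends only on $(C,H)$ and has $\alpha$-Hölder norm $O(k_1^a)$. The function $v$ depends only on $(C,V)$ and has $\beta$-Hölder norm $O(k_2^b)$.

Give the phases a prior density proportional to $(\int W)^N$. This cancels the normalization of $f$. The posterior density of the phases given $\mathbf X$ is then proportional to

$$\prod_{i=1}^NW(X_i).\tag{21}$$

**Step 3: An exact posterior identity.** Call a record *idle* if it is unlabeled and shares no treatment box with another record. The $\psi$ phases of an idle record occur nowhere else in (21), and they do not affect any labeled response. Integrating them out replaces its factor $W(X_i)$ by $1$.

Join two non-idle records if they share a box of either kind, and call the connected components *clusters*. Given $\mathbf X$, the phases belonging to different clusters are independent. Within a cluster, the layers are independent. Each layer is invariant under a common rotation of its phases and under their common reflection.

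In particular, each phase is marginally uniform, so $u$ and $v$ have conditional mean zero. Take the groups to be the sets of labeled records in the clusters. Then (a) holds.

Let $x$ be a point of a cluster with at most $L$ records. Fix a layer, and let $\xi,\psi$ be the two phases at $x$. Their joint posterior density is proportional to $1+\rho\cos(\xi-\psi)$ times an integral of at most $L-1$ similar factors. That integral is a trigonometric polynomial in $\xi$ of degree at most $L-1$. By the two invariances, it is an even function of $y=\xi-\psi$.

The density of $y$ with respect to $dy/2\pi$ is therefore $Q(\cos y)$, where $Q$ is a polynomial with

$$\deg Q\le L,\qquad Q(-1/\rho)=0.$$

Its Fourier expansion says that $Q=1+2\sum_{r=1}^LE(\cos ry\mid\mathbf X)\,T_r$. Rotation invariance also gives

$$E(\cos r\xi\,\cos r'\psi\mid\mathbf X)=\tfrac12\mathbf 1\{r=r'\}\,E(\cos ry\mid\mathbf X),\qquad r,r'\ge1.$$

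Consequently,

$$E[A(\xi)B(\psi)\mid\mathbf X]=-2\sum_{r=1}^LT_r(-1/\rho)\,E(\cos ry\mid\mathbf X)=1-Q(-1/\rho)=1.$$

This value does not depend on the shape of the cluster. Products from different layers have mean zero, so

$$E[u(x)v(x)\mid\mathbf X]=\sum_{\sigma,\tau}\zeta_{i(\sigma,x)}(x)\,\zeta'_{j(\tau,x)}(x)=1.\tag{22}$$

**Step 4: The clusters are small.** Condition on the phases. The covariates are then independent with density at most $2$. For some $\vartheta=O(n^{-\varepsilon})$, a new point shares an outcome box with a given point with probability at most $\vartheta/K$. It shares a treatment box with probability at most $\vartheta K/N^2$.

Fix a labeled record as the root. We build a spanning tree of its cluster in two stages. First span each component of the graph of treatment edges. Then join these components by outcome edges.

An unlabeled vertex joined to its parent by an outcome edge is the top vertex of its component. Since it is not idle, that component has another vertex. Thus *every unlabeled vertex entered by an outcome edge has a child entered by a treatment edge*.

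We bound the expected number of trees with this property. Integrating from the leaves upward, each nonroot vertex contributes its number of possible indices times its edge probability. These factors have the following bounds.

| Vertex | Entered by an outcome edge | Entered by a treatment edge |
|---|---|---|
| Labeled | $\vartheta\,(n/K)$ | $\vartheta\,(n/K)(K/N)$ |
| Unlabeled | $\vartheta\,(N/K)$ | $\vartheta\,(K/N)$ |

Every factor $N/K$ is canceled by the factor $K/N$ of a child. Any remaining factors $K/N$ are at most one. Hence a tree type with $r$ nonroot vertices, of which $r'$ are labeled, has expected count at most $\vartheta^r(n/K)^{r'}$.

There are at most $4^r$ rooted plane trees with $r$ edges, and $4^r$ assignments of vertex types. Since $n\le K$,

$$P(\text{the root's cluster has more than }L\text{ records})\le\sum_{r\ge L}(16\vartheta)^r=O(n^{-2}),$$

$$P(\text{it contains another labeled record})\le\frac nK\sum_{r\ge1}(16\vartheta)^r=o(n/K).$$

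Summing over the $n$ roots and using (22) proves (b) and (c).

For a small constant $c_0$, take $\delta=c_0k_1^{-a}$ and $\delta'=\min\{c_0k_2^{-b},\sqrt K/(n\delta)\}$. Then (19) gives

$$R(n,N)\gtrsim n^{-\varepsilon(a+b)}\min\big\{\sqrt K/n,\ K^{-(a-b)}N^{-2b}\big\}.$$

If $b>a$, exchange the values of $k_1$ and $k_2$. Also exchange the two kinds of boxes in the definition of idle records and in Step 4. Step 1 and identity (22) are unchanged. This proves (6).

**Step 5: The prior for (7).** Let $f=1$ and $k=n^\varepsilon K$. Construct bumps $\zeta_i$ as above on the $C$ space alone, at scale $k^{-1/d_C}$. With independent uniform signs $\epsilon_i$, put

$$u=v=\frac{\sum_i\epsilon_i\zeta_i}{(\sum_i\zeta_i^2)^{1/2}}.$$

The denominator is bounded away from zero. The signs are independent of $\mathbf X$, and $Eu(x)=0$ and $Eu(x)^2=1$ at every $x$.

Take the groups to be the components of the labeled records under sharing a box. The tree count in Step 4 now has only labeled vertices, each with factor $\vartheta n/K$. Thus (a), (b) and (c) hold. Apply (19) with

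$$\delta=c_0k^{-\alpha/d_C},\qquad\delta'=\min\{c_0k^{-\beta/d_C},\sqrt K/(n\delta)\}.$$

This proves (7). ∎

## Appendix 4: Proof for Result 4 and Proposition 1

By linearity, $\hat\phi-\phi_0=\bar\Psi(Y-\phi_0D)/\bar\Psi(D)$ whenever the denominator is nonzero. Also, $E[D(D-e)]=E[e(1-e)]\ge1/(2M)$.

Apply Results 1 and 2 to the three rotations. By Chebyshev's inequality, their three events $\mathcal E$ hold and $\bar\Psi(D)\ge1/(4M)$, except with probability $O(\Lambda^2/n+\Lambda^3K/n^2)$. It follows that

$$\sup_{\mathcal P}E\min\{|\hat\phi-\phi_0|,1\}\lesssim n^{-1/2}+r_K.\tag{23}$$

We always have $R(n,N)\gtrsim n^{-1/2}$. To see this, take $f=1$, $e=1/2$, $m=0$ and $Y\in\{-1,1\}$, and compare $\phi_0=0$ with $\phi_0=c_0/\sqrt n$. The Kullback–Leibler divergence between the two samples is $O(c_0^2)$.

**Part 1.** Condition (8) says that $s>1/2$ and $\Delta+2\kappa\theta>1/2$. In particular, $s_*>1/2$. With $K=n/\log^4n$, we get $r_K=o(n^{-1/2})$, and (23) gives the risk bound. Result 2 also gives

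$$\bar\Psi(Y-\phi_0D)=\frac1n\sum_{i\le n}U_i\big(D_i-e(X_i)\big)+o_P(n^{-1/2}),\qquad\bar\Psi(D)\to_PE[e(1-e)].$$

The central limit theorem and Slutsky's theorem complete the proof.

**Part 3.** Put $\kappa_0=2/(1+2a+2b)$ and $\gamma_0=1-\kappa_0/2$. The second term in (9) is $2s/(1+2s)$, which is at least $\gamma_0$ because $s\ge a+b$. The third term equals $\gamma_0$ at $\kappa=\kappa_0$ and increases with $\kappa$. Since $\kappa\ge\max(1,\kappa_0)$, we have $1-\kappa/2\le\gamma\le1/2$. Hence

$$K=n^{2-2\gamma}\in[n,N],\qquad\sqrt K/n=n^{-\gamma}.$$

The definition of $\gamma$ gives $K^{-s_*}\le n^{-\gamma}$ and $K^{-\Delta}N^{-2\theta}\le n^{-\gamma}$. So (23) gives the upper bound, up to a power of $\log n$.

If $\gamma=1/2$, the parametric lower bound applies. Otherwise $\gamma$ equals the second or the third term in (9). In the first case $K^{-s}=n^{-\gamma}$, and we use (7). In the second case $K^{-\Delta}N^{-2\theta}\asymp n^{-\gamma}$, and we use (6).

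**Part 2.** If $\kappa\ge\kappa_0$, strictly reversing either inequality in (8) makes $\gamma<1/2$, and part 3 applies. If $1\le\kappa<\kappa_0$, then $\gamma_0<1/2$. More unlabeled data cannot increase the minimax risk, so

$$R(n,N)\ge R(n,\lceil n^{\kappa_0}\rceil)=n^{-\gamma_0+o(1)}.$$

**Part 4.** Given $f$, we can simulate unlabeled covariates. The upper bound follows from part 3 with a sufficiently large fixed $\kappa$. The parametric lower bound and (7) both hold with $f=1$ known.

**Proposition 1.** For each component $w_j$, we have

$$w_j(Y-Dw^T\phi_0)=w_jm+w_jU.$$

Here $w_jm$ is a function of $(C,H)$ with bounded $\alpha$-Hölder norm. The noise $w_jU$ has mean zero and bounded variance given $(D,X)$. These are the only properties of $m+U$ used in Appendix 2, so part 1 of Result 2 applies to each component.

Part 2 of Result 2 applies to the entries of $\bar\Psi(ww^TD)$, with limit $\Omega$. The matrix $\Omega$ is uniformly positive definite by linear independence and Assumptions 1 and 3. The proofs of (23) and of the normal limit now go through with a matrix denominator.

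For the lower bounds, set all components of $\phi_0$ except the first to zero. This recovers the model $\mathcal P$. ∎
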